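\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\SRKESH}{\textsf{SRK-ESH}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\dom}{\operatorname{dom}}

\title{Random $K$-SAT Requires Exhaustive Search\\
in Regular and Depth-$o(KN)$ Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random $K$-CNF formulas on $N$ variables have long been known to need
resolution refutations of size $2^{\Omega(N)}$. We ask whether they need the
full exponent of exhaustive search. We consider formulas with
$\Theta(N2^K)$ clauses, where $K$ is any width between a large constant and
$N^{1/3}$. With high probability, if such a formula is unsatisfiable, its
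smallest regular refutation has size
\[
  2^{N\left(1-(1+o_K(1))\frac{\ln K}{K}\right)}.
\]
Backtracking in a fixed variable order attains this bound. Hence no branching
rule or elimination order improves even the leading constant of the saving
over $2^N$. Without regularity, we prove a $2^{(1-o_K(1))N}$ bound for
refutations of depth $o(KN)$. For large constant $K$, this extends lower bounds
of the form $2^{(1-\gamma)N}$ from depth $N$ to depth $dN$, for any constant
$d$. The proof counts wide clauses, and we show that no such count can work at
depth $KN$. For unrestricted resolution we obtain width $(1-O(K^{-1/2}))N$ and
size $(3/2-o_K(1))^N$. All bounds survive an adversarial replacement of one
clause. They therefore prove the self-referential $K$-SAT exhaustive-search
hypothesis of Fang et al.\ for algorithms that produce regular or
depth-$o(N\log N)$ resolution refutations, including DPLL and Davis--Putnam
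algorithms. The hypothesis for unrestricted algorithms is not settled here.
\end{abstract}

\tableofcontents

\section{Introduction}

An unsatisfiable CNF formula on $N$ variables can be refuted by examining all
$2^N$ assignments. A lower bound of $2^{\Omega(N)}$ leaves open whether almost
all of this work can be avoided. If a method costs $2^{(1-s)N}$, we call $s$ its
\emph{saving}. Exhaustive search is necessary for a class of methods if their
best saving tends to zero.

Fang, Li, Liu, Luo, Tong and Xu~\cite{fang2026} proposed a concrete family on
which exhaustive search should be necessary. They sample a random formula of
logarithmic width at the satisfiability threshold, condition on its having one
solution, and replace a redundant clause by a clause excluding that solution.
Their hypothesis \SRKESH{} says that no deterministic algorithm decides the
resulting family with a constant saving. Fu, Liu and Xu~\cite{fu2026} have
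since transferred the hypothesis to six other problems. The proof-complexity
evidence in~\cite{fang2026} consists of $2^{\Omega(N)}$ bounds, and its authors
note the distance between these and $2^{N-o(N)}$. Those bounds do not establish
the hypothesis even for backtracking.

The same gap is present for ordinary random $K$-SAT. The theorem of Chv\'atal
and Szemer\'edi~\cite{chvatal1988} and its
refinements~\cite{beame2002,ben2001} give an exponent linear in $N$, with a
coefficient that is not shown to approach one. Lower bounds with vanishing
saving have instead come from specially designed formulas. Pudl\'ak and
Impagliazzo~\cite{pudlak2000dll} proved one for tree-like resolution, and Beck
and Impagliazzo~\cite{beck2013} for regular resolution. Bonacina and
Talebanfard~\cite{bonacina2017} allowed a small fraction of the variables to be
resolved repeatedly. Efremenko and Itsykson~\cite{efremenko2025} treated
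refutations of depth $N$, even in resolution over parities. These bounds are
unconditional, so they are unaffected by the recently reported subexponential
algorithms for fixed width~\cite{openai2026}. We know of no earlier bound of
this strength for resolution refutations of random $K$-SAT.

This leads to the question studied here:
\[
  \emph{How much of exhaustive search can resolution save on a random formula?}
\]

Our results hold with high probability for random formulas with
$\Theta(N2^K)$ clauses and $K_0\le K\le N^{1/3}$, where $K_0$ is a large
constant. They remain true after any one clause is replaced.

\begin{itemize}
\item \textbf{The Exact Saving of Regular Resolution:} The best saving of
regular or tree-like resolution is $(1+o_K(1))\ln K/K$
(Theorem~\ref{thm:regular}). It is achieved by assigning $x_1,x_2,\dots$ in
order and backtracking at the first falsified clause.

\item \textbf{Exhaustive Search Beyond Depth $N$:} Refutations of depth
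$o(KN)$ contain $2^{(1-o_K(1))N}$ clauses of nearly full width
(Theorem~\ref{thm:depth}). Variables may be resolved repeatedly and in any
order. This statement about wide clauses fails at depth $KN$ for every
unsatisfiable $K$-CNF (Theorem~\ref{thm:limit}).

\item \textbf{Unrestricted Resolution:} Every refutation has width
$(1-O(K^{-1/2}))N$ and size at least $(3/2-o_K(1))^N$
(Theorems~\ref{thm:depth} and~\ref{thm:general}). The first bound improves the
error term $\widetilde O(K^{-1/3})$ obtained for designed formulas
in~\cite{bonacina2016}. The second shows that random formulas reach the base
obtained for designed formulas in~\cite{beck2013}.

\item \textbf{Self-Referential Instances:} \SRKESH{} holds, for each choice of
its parameters, against algorithms that produce regular or
depth-$o(N\log N)$ resolution refutations (Corollary~\ref{cor:srk}).
\end{itemize}

The proofs use the adversary view of resolution~\cite{pudlak2000games} and the
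measure of Ben-Sasson and Wigderson~\cite{ben2001}, which counts the input
clauses needed to refute a partial assignment. For each target assignment
$\alpha$ we walk through the refutation, answering according to $\alpha$ unless
a few clauses forbid it. If the walk seldom departs from $\alpha$, it reaches a
wide clause that nearly identifies $\alpha$. The work lies in counting the
departures. For bounded depth we use expansion measured in \emph{literals},
which remains informative after almost all variables have been assigned. For
the sharp regular bound we also use the fact that a variable is selected
before its value is seen.

\section{Preliminaries}

\subsection{Boolean CNF and Resolution}

There are $N$ variables and $2N$ literals. A clause is a set of literals on
distinct variables, and its width is its cardinality. A $K$-clause has width
exactly $K$. Repeated clauses of a formula are counted with multiplicity. We
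write $H$ for binary entropy in bits, and $o_K(1)$ for a quantity tending to
zero as $K\to\infty$. We use the standard bounds
\[
  \sum_{i\le m}\binom Ni\le\Bigl(\frac{eN}{m}\Bigr)^m\quad(0<m\le N),
  \qquad
  \sum_{i\le\varepsilon N}\binom Ni\le2^{H(\varepsilon)N}
  \quad(\varepsilon\le\tfrac12).
\]

The resolution rule derives $A\vee B$ from $A\vee x$ and $B\vee\neg x$. The
variable $x$ is the \emph{pivot}. A refutation is a directed acyclic derivation
of the empty clause. Its size is its number of clauses, and its depth is the
largest number of inferences on a path. It is \emph{regular} if no pivot is
repeated on a path. Tree-like refutations can be made regular without
increasing their size. A DPLL run, with any branching rule and with unit
propagation, yields a tree-like refutation. Davis--Putnam elimination in any
order yields a regular one.

For a clause $C$, let $\rho_C$ be the assignment to its variables that
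falsifies it. A \emph{walk} in a refutation starts at the empty clause. At a
clause $C$ derived with pivot $x$, the walk chooses a value $b$ and moves to the
premise $C'$ whose $x$-literal is false when $x=b$. Then
\begin{equation}\label{eq:walk}
  \rho_{C'}\subseteq\rho_C\cup\{x=b\}.
\end{equation}

\subsection{Random Formulas and Their Perturbations}

Throughout, $F$ consists of $M$ independent uniformly random $K$-clauses. We
fix a constant $\Delta\ge1$ and assume
\begin{equation}\label{eq:range}
  K_0\le K\le N^{1/3},\qquad M\le\Delta N2^K .
\end{equation}
The constant $K_0$ is sufficiently large in terms of $\Delta$ and, in
Section~\ref{sec:regular}, of a further constant $\eta$. The width $K$ may be
fixed or may grow with $N$. ``With high probability'' means with probability
$1-o(1)$ as $N\to\infty$. The range includes $M=N2^K$, where $F$ is
unsatisfiable with high probability by the first moment.

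\begin{definition}[perturbation]
A \emph{perturbation} of $F$ is $F$ itself, or a formula obtained from $F$ by
replacing one clause with an arbitrary $K$-clause.
\end{definition}

Two estimates will be used repeatedly. Give each literal $\ell$ a weight
$g(\ell)\ge0$, and let $\Sigma$ be the sum of the $2N$ weights. A random
$K$-clause $D$ consists of $K$ independent uniform literals conditioned on
having distinct variables. That event has probability at least $1/2$, so
Markov's inequality gives
\begin{equation}\label{eq:weight}
  \Prb\Bigl[\prod_{\ell\in D}g(\ell)\ge a\Bigr]
  \le\frac2a\Bigl(\frac{\Sigma}{2N}\Bigr)^K
  \le\frac2a\,2^{-K}\exp\Bigl\{\frac{K(\Sigma-N)}N\Bigr\}.
\end{equation}
If $Z$ is binomial with mean at most $m$, and $s\ge m$, then
\begin{equation}\label{eq:tail}
  \Prb[Z\ge s]\le(em/s)^s,
  \qquad\text{which is at most }2^{-s}\text{ when }s\ge6m.
\end{equation}

\section{Following a Target Assignment}

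\subsection{Minimal Refuting Sets}

A set $S$ of clauses \emph{refutes} a partial assignment $\pi$ if no total
extension of $\pi$ satisfies $S$. Let $\mu(G,\pi)$ be the least size of a subset
of $G$ that refutes $\pi$, or $\infty$ if there is none. Deleting clauses from
$G$ or values from $\pi$ cannot decrease $\mu$. If $\pi$ falsifies a clause of
$G$, then $\mu(G,\pi)=1$.

The next lemma is a form of Tarsi's lemma; see Aharoni and
Linial~\cite{aharoni1986}. We include its short proof.

\begin{lemma}[minimal refuting sets]\label{lem:tarsi}
Let $S$ be an inclusion-minimal set refuting $\pi$. Then $\pi$ satisfies no
clause of $S$. If $Y$ is a set of variables that occur in $S$ and lie outside
$\dom\pi$, then at least $|Y|$ clauses of $S$ contain a variable of $Y$.
\end{lemma}

\begin{proof}
The first claim follows from minimality. Let $\Gamma(Y)$ be the set of clauses
of $S$ containing a variable of $Y$. Suppose that $Y$ is minimal with
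$|\Gamma(Y)|<|Y|$, and take $y\in Y$. By Hall's theorem, $Y\setminus\{y\}$ can be
matched into $\Gamma(Y)$. By cardinality, this matching covers $\Gamma(Y)$.

Since $\Gamma(Y)$ is nonempty, some extension of $\pi$ satisfies
$S\setminus\Gamma(Y)$. The variables of $Y$ do not occur in those clauses.
Resetting each matched variable to satisfy its own clause therefore satisfies
all of $S$, a contradiction.
\end{proof}

\begin{lemma}[small subformulas]\label{lem:small}
Under \eqref{eq:range}, with high probability every perturbation $G$ of $F$
has $\mu(G,\varnothing)>N/4$.
\end{lemma}

\begin{proof}
A minimal unsatisfiable subset of $G$ has $s\ge2$ clauses and, by
Lemma~\ref{lem:tarsi}, at most $s$ variables. So some $s$ variables support at
least $s-1$ clauses of $F$. Put $u=s/N$. For $u\le1/4$ this event has
probability at most
\[
  \binom Ns\binom M{s-1}u^{K(s-1)}
  \le\Bigl(\frac{e^2}{u^2}\cdot\frac{2e\Delta2^K}{u}\cdot u^K\Bigr)^{s-1}
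  =\bigl(16e^3\Delta(2u)^{K-3}\bigr)^{s-1}
  \le u^{s-1}.
\]
The sum over $2\le s\le N/4$ is at most $\sum_{s\ge2}(s/N)4^{2-s}=O(1/N)$.
\end{proof}

\subsection{The Greedy Rule}

\begin{definition}[greedy rule]
Fix an integer $r\ge1$ and a target $\alpha\in\{0,1\}^N$. Let
$G_1\supseteq G_2\supseteq\cdots$ be formulas, and let $\pi_0$ satisfy
$\mu(G_1,\pi_0)>r$. At step $i$ a variable $y_i\notin\dom\pi_{i-1}$ is presented.
If
\[
  \mu\bigl(G_i,\ \pi_{i-1}\cup\{y_i=\alpha(y_i)\}\bigr)>r,
\]
then $\pi_i$ extends $\pi_{i-1}$ by $y_i=\alpha(y_i)$. Otherwise $\pi_i$ gives
$y_i$ the opposite value, and the step is a \emph{flip}. The rule \emph{breaks},
and stops, at step $i$ if $\mu(G_i,\pi_i)\le r$ or if this step is flip number
$r+1$.
\end{definition}

Both $y_i$ and $G_i$ may depend on the earlier steps. The following
deterministic lemma turns a break into a configuration that can be counted.

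\begin{lemma}[witness for a break]\label{lem:break}
If the greedy rule breaks, there are a set $\mathcal S$ of more than $r$ clauses
and a set $Q$ of at most $4r$ variables with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every flipped variable belongs to $Q$.
\item For each $D\in\mathcal S$ there is a step $i$ such that $D\in G_i$, the
assignment $\pi_{i-1}$ does not satisfy $D$, and every variable of $D$ outside
$\dom\pi_{i-1}$ belongs to $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Before each step $i$ we have $\mu(G_i,\pi_{i-1})>r$. For each flip $i$, choose a
minimal set $S_i\subseteq G_i$ of at most $r$ clauses refuting
$\pi_{i-1}\cup\{y_i=\alpha(y_i)\}$. If the last step $i$ has
$\mu(G_i,\pi_i)\le r$, then it is a flip. In that case choose also a minimal set
$S_i'\subseteq G_i$ of at most $r$ clauses refuting $\pi_i$.

We claim that the chosen sets together contain more than $r$ clauses. If $S_i'$
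was chosen, then $S_i\cup S_i'$ refutes $\pi_{i-1}$, and the claim follows.
Otherwise there are $r+1$ flips. Each $S_i$ fails to refute $\pi_{i-1}$, so some
$D_i\in S_i$ contains $y_i$. By Lemma~\ref{lem:tarsi}, the clause $D_i$ is not
satisfied by $\pi_{i-1}\cup\{y_i=\alpha(y_i)\}$. It therefore becomes satisfied
exactly at step $i$. The clauses $D_i$ are thus distinct, which proves the claim.

Take the chosen sets in chronological order until their union first has more
than $r$ clauses. Call this union $\mathcal S$. Then $|\mathcal S|\le2r$. For
each set $S$ taken, chosen at step $i$, put into $Q$ all variables of $S$ outside
$\dom\pi_i$. Let $Y$ be those that were not yet in $Q$. The domains only grow, so
no variable of $Y$ occurs in an earlier set. By Lemma~\ref{lem:tarsi}, $S$
therefore contributes at least $|Y|$ new clauses. At this point
$|Q|\le|\mathcal S|\le2r$.

Finally add the flipped variables, of which there are at most $r+1$. Then
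$|Q|\le4r$, and (i) and (ii) hold.
\end{proof}

\section{Resolution of Bounded Depth}

In this section $\varepsilon$ may depend on $N$. We assume
\begin{equation}\label{eq:eps}
  8K^{-1/2}\le\varepsilon\le\frac1{20},
  \qquad\text{and put}\qquad
  r=\Bigl\lceil\frac{4N}{\varepsilon K}\Bigr\rceil .
\end{equation}
Then $r\le5N/(\varepsilon K)\le\varepsilon N/8$.

\subsection{Literal Expansion}

The $N$ literals falsified by a typical total assignment contain about
$M2^{-K}$ clauses, which is of order $N$ at the threshold. A slightly smaller set
of literals contains far fewer, however it is chosen.

\begin{lemma}[literal expansion]\label{lem:literal}
Under \eqref{eq:range} and \eqref{eq:eps}, with high probability the following
holds for every perturbation $G$ of $F$. Each set of at most $(1-\varepsilon)N$
literals contains at most $r$ clauses of $G$.
\end{lemma}

\begin{proof}
Fix such a set and apply \eqref{eq:weight} to its indicator. The expected number
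of clauses of $F$ inside it is at most $2\Delta Ne^{-\varepsilon K}$. By
\eqref{eq:tail}, there are at least $r$ of them with probability at most
\[
  \bigl(\tfrac12e\Delta\,\varepsilon K\,e^{-\varepsilon K}\bigr)^r
  \le e^{-\varepsilon Kr/2}\le e^{-2N}.
\]
Here we used that $\varepsilon K\ge8\sqrt{K_0}$ is large. There are at most $4^N$
sets of literals, and $4<e^2$. A perturbation adds at most one clause to any
count.
\end{proof}

\begin{lemma}[one phase]\label{lem:phase}
Let $G$ satisfy the conclusion of Lemma~\ref{lem:literal}. Suppose that
$|\dom\pi_0|\le(1-4\varepsilon)N$ and $\mu(G,\pi_0)>r$. For every target, the
greedy rule with all $G_i=G$ does not break in its first $\varepsilon N$ steps.
\end{lemma}

\begin{proof}
Otherwise take $\mathcal S$ and $Q$ from Lemma~\ref{lem:break}. Every literal in
a clause of $\mathcal S$ is false under $\pi_0$, or is on a presented variable, or
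is on a variable of $Q$. The number of such literals is at most
\[
  (1-4\varepsilon)N+2\varepsilon N+8r\le(1-\varepsilon)N.
\]
Since $|\mathcal S|>r$, this contradicts Lemma~\ref{lem:literal}.
\end{proof}

\subsection{From Literal Expansion to Exhaustive Search}

Call a clause \emph{wide} if its width exceeds $(1-4\varepsilon)N$.

\begin{theorem}[many wide clauses]\label{thm:depth}
Under \eqref{eq:range} and \eqref{eq:eps}, with high probability every
resolution refutation of every perturbation of $F$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It contains a wide clause.
\item If each of its paths can be cut into at most $\varepsilon^2K/5$ segments,
each with at most $\varepsilon N$ distinct pivots, then it contains at least
\[
  2^{(1-4\varepsilon-H(\varepsilon))N}
\]
distinct wide clauses. In particular, this holds if its depth is at most
$\varepsilon^3KN/12$.
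\end{enumerate}
\end{theorem}

\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:small} and~\ref{lem:literal}. Fix a
refutation of a perturbation $G$ and a target $\alpha$. We define a walk that
stops at its first wide clause. It is divided into phases, each continuing as
long as it has at most $\varepsilon N$ distinct pivots.

A phase beginning at a clause $C$ starts the greedy rule from $\pi_0=\rho_C$. If
a pivot already has a value in the current assignment $\pi_i$, the walk uses that
value. Otherwise the pivot is presented to the greedy rule. By \eqref{eq:walk},
the current clause $C'$ always satisfies $\rho_{C'}\subseteq\pi_i$.

Initially $\mu(G,\varnothing)>r$. By Lemma~\ref{lem:phase} and induction on the
phases, the rule never breaks, and every visited clause $C'$ has
$\mu(G,\rho_{C'})>r$. The walk therefore cannot reach an input clause. Since it
is finite, it stops at a wide clause $C_\alpha$. This proves (a).

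Making each phase as long as possible minimizes the number of phases. Under the
hypothesis of (b) there are thus at most $\varepsilon^2K/5$ of them. Each has at
most $r\le5N/(\varepsilon K)$ flips, so the whole walk has at most
$\varepsilon N$. A variable on which $\rho_{C_\alpha}$ differs from $\alpha$ must
have been flipped at some step. Hence a fixed wide clause equals $C_\alpha$ for
at most $2^{4\varepsilon N}2^{H(\varepsilon)N}$ of the $2^N$ targets. This proves
the bound.

Finally, a path of length at most $\varepsilon^3KN/12$ can be cut into at most
$\varepsilon^2K/6+1\le\varepsilon^2K/5$ segments of length at most
$\lfloor\varepsilon N\rfloor$, because $\lfloor\varepsilon N\rfloor\ge
\varepsilon N/2$ and $\varepsilon^2K\ge64$.
\end{proof}

With $\varepsilon=8K^{-1/2}$, part (a) gives width greater than
$(1-32K^{-1/2})N$. Taking $\varepsilon$ to be a small constant, or letting it
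tend to zero slowly, gives the following.

\begin{corollary}\label{cor:depth}
Assume \eqref{eq:range}. For all constants $d,\gamma>0$ and all sufficiently large
$K$, with high probability every refutation of depth at most $dN$ of a
perturbation of $F$ has size at least $2^{(1-\gamma)N}$. If $K\to\infty$, then for
any given depth bound $o(KN)$, with high probability all such refutations within
that depth have size at least $2^{(1-o(1))N}$.
\end{corollary}

When $\varepsilon^3K\ge25$, part (b) also covers the nearly regular refutations
of~\cite{bonacina2017}, whatever their depth. Suppose that at most
$\varepsilon N/4$ variables are repeated as pivots on each path. Then each
maximal segment except the last contains at least $\varepsilon N/4$ unrepeated
pivots, so $4/\varepsilon+1\le\varepsilon^2K/5$ segments suffice.

With no restriction on the refutation, the same walk gives the base $3/2$ of Beck
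and Impagliazzo~\cite{beck2013}.

\begin{theorem}[unrestricted resolution]\label{thm:general}
Assume \eqref{eq:range}, \eqref{eq:eps} and $\varepsilon^3K\ge25$. With high
probability every resolution refutation of every perturbation of $F$ has size at
least $\frac12\,2^{-H(5\varepsilon)N}(3/2)^N$.
\end{theorem}

\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:small} and~\ref{lem:literal}, and fix a
refutation of a perturbation $G$. Choose $\alpha$ uniformly, and put each variable
into a set $W$ independently with probability $1/3$. With probability at least
$1/2$ we have $|W|\ge N/5\ge4\varepsilon N$. Suppose this happens.

Present the variables outside $W$ to the greedy rule in at most
$2/\varepsilon+1\le\varepsilon^2K/5$ phases, retaining all values from one phase to
the next. By Lemma~\ref{lem:phase}, the resulting assignment $\sigma$ has
$\mu(G,\sigma)>r$ and differs from $\alpha$ in at most $\varepsilon N$ places.

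Now walk through the refutation. At a clause $C$, answer a pivot outside $W$
according to $\sigma$. Answer a pivot in $W$ by one greedy step from
$\sigma\cup\rho_C$. Lemma~\ref{lem:phase} maintains $\mu(G,\sigma\cup\rho_C)>r$
until $\sigma\cup\rho_C$ assigns more than $(1-4\varepsilon)N$ variables. As
before, the walk must reach a clause $C$ at which this occurs.

Call a variable \emph{exceptional} for $C$ if it is in $W$ and absent from $C$, or
if it is outside $W$ and has a literal in $C$ that $\alpha$ satisfies. The clause
just found has at most $5\varepsilon N$ exceptional variables. For a fixed clause,
the variables are exceptional independently, each with probability $1/3$. The
probability of having at most $5\varepsilon N$ of them is therefore at most
$2^{H(5\varepsilon)N}(2/3)^N$. A union bound over the clauses of the refutation
finishes the proof.
\end{proof}

\subsection{The Depth Threshold for Wide Clauses}

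The depth range in Theorem~\ref{thm:depth} has the correct order. This follows by
tracking depth in the completeness argument for Robinson's positive
hyper-resolution~\cite{robinson1965}.

\begin{theorem}[few wide clauses at depth $KN$]\label{thm:limit}
Every unsatisfiable $K$-CNF on $N$ variables has a refutation of depth at most
$KN$ with at most $(N+1)^K2^{H(4\varepsilon)N}$ distinct wide clauses.
\end{theorem}

\begin{proof}
For each set $Z$ of variables we derive a clause $P_Z$ consisting of positive
literals on $Z$, in depth at most $K(N-|Z|)$. We use downward induction on $|Z|$.

The assignment that is $0$ on $Z$ and $1$ elsewhere falsifies some input clause
$D$. The positive literals of $D$ are on $Z$, and its negative literals
$\neg y_1,\dots,\neg y_m$ are outside $Z$. If $m=0$, take $P_Z=D$. If some
$P_{Z\cup\{y_i\}}$ omits $y_i$, take that clause. Otherwise resolve $D$
successively with $P_{Z\cup\{y_1\}},\dots,P_{Z\cup\{y_m\}}$, which adds at most $K$
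to the depth.

The clause $P_\varnothing$ is empty, and every clause used has at most $K$
negative literals. A wide clause of this kind is determined by its omitted
variables and its negative literals, which gives the count.
\end{proof}

\section{Regular Resolution}\label{sec:regular}

Throughout this section put
\[
  \nu=\frac{N\ln K}{K}.
\]
By \eqref{eq:range}, $\nu\ge N^{2/3}$.

\begin{theorem}[the exact saving]\label{thm:regular}
Fix $0<\eta<1$ and assume \eqref{eq:range}, with $K_0=K_0(\Delta,\eta)$. With high
probability, every unsatisfiable perturbation $G$ of $F$ satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item If $M\ge N2^K/\Delta$, then backtracking in the order $x_1,\dots,x_N$ gives a
regular tree-like refutation of $G$ of size at most $2^{N-(1-\eta)\nu}$.
\item Every regular refutation of $G$ has size at least $2^{N-(1+\eta)\nu}$.
\end{enumerate}
\end{theorem}

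\subsection{Backtracking in a Fixed Order}

The upper bound is a first-moment count of consistent prefixes, in the style of
Brown and Purdom~\cite{brown1981}.

\begin{proof}[Proof of Theorem~\ref{thm:regular}(a)]
Put $\ell_0=N-(1-\eta/2)\nu$. For $\ell\ge\ell_0$, a fixed assignment to
$x_1,\dots,x_\ell$ falsifies a random clause with probability
\[
  p=2^{-K}\binom\ell K\Big/\binom NK
  \ge2^{-K}\Bigl(\frac{\ell_0-K}N\Bigr)^K
  \ge\tfrac12\,2^{-K}K^{-1+\eta/2}.
\]
The probability that it falsifies at most one clause of $F$ is at most
\[
  M(1-p)^{M-1}\le M\exp\Bigl\{-\frac{NK^{-1+\eta/2}}{4\Delta}\Bigr\}
  \le Me^{-2\nu}.
\]
There are at most $2^{N+1}$ prefixes, and $\ln M=o(\nu)$. By Markov's inequality,
with high probability at most $2^{N-\nu}$ prefixes of length at least $\ell_0$
falsify at most one clause of $F$. There are at most $2^{\ell_0+1}$ shorter
prefixes.

An internal node of the backtracking tree for $G$ falsifies no clause of $G$, and
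hence at most one of $F$. So the tree has at most
$1+2(2^{N-\nu}+2^{\ell_0+1})\le2^{N-(1-\eta)\nu}$ nodes. The standard translation
gives a regular tree-like refutation of no greater size.
\end{proof}

\subsection{Three Counting Estimates}

For the lower bound define the constants
\[
  \delta=\frac\eta4,\qquad
  \beta=\frac{\delta}{3\ln(54/\delta)},\qquad
  t=\Bigl\lceil\frac{80}\beta\Bigr\rceil,
\]
and the parameters
\[
  j_1=\lceil6\ln K\rceil,\qquad
  j_2=\lfloor\beta\ln K\rfloor,\qquad
  r=\lfloor NK^{-1-\beta/2}\rfloor .
\]
For $K\ge K_0$ we have $t\le j_2<j_1<K$ and $N^{1/3}\le N/K^2\le r\le\nu-1$.

The first estimate concerns clauses that become short while many variables are
still free. It holds for all partial assignments.

\begin{lemma}[early short clauses]\label{lem:early}
With high probability, the following holds for every perturbation $G$ of $F$. Let
$\rho$ be a partial assignment whose set $V$ of unassigned variables has
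$|V|\ge24\nu$, and let $Y\subseteq V$ have $|Y|\le\nu$. Then at most $6N$ clauses
of $G$ are not satisfied by $\rho$ and have at most $j_1$ variables in
$V\setminus Y$.
\end{lemma}

\begin{proof}
Fix $\rho$ and $Y$. Give weight $0$ to the literals true under $\rho$, weight $1/4$
to the literals on $V\setminus Y$, and weight $1$ to the others. Then
\[
  \Sigma\le N-|V|/2+2|Y|\le N-10\nu .
\]
A clause of the stated kind has weight at least $4^{-j_1}\ge K^{-9}/4$. By
\eqref{eq:weight}, the expected number of such clauses in $F$ is at most
$8\Delta N/K\le N$. By \eqref{eq:tail}, there are at least $6N$ with probability at
most $2^{-6N}$. There are at most $4^N$ pairs $(\rho,Y)$, and a perturbation adds at
most one clause.
\end{proof}

The other two estimates are sharper, and hold for most targets. Call a literal
\emph{$\alpha$-true} if $\alpha$ satisfies it.

\begin{lemma}[typical targets]\label{lem:typical}
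With high probability, at least $7/8$ of all $\alpha\in\{0,1\}^N$ have the
following properties for every perturbation $G$ of $F$.
\begin{enumerate}[label=(T\arabic*)]
\item Let $W\subseteq U$ be sets of variables with $|W|\ge(1+2\delta)\nu$ and
$|U|\le27\nu$. At most $51\nu\ln K$ clauses of $G$ have no $\alpha$-true literal
outside $U$, at most $2j_2$ $\alpha$-true literals, and at most $j_2$ variables
in $W$.
\item Let $Q$ be a set of at most $4r$ variables. At most $r/2$ clauses of $G$ have
no $\alpha$-true literal outside $Q$ and at least $t$ variables in $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Markov's inequality, it suffices to show that each fixed $\alpha$ fails with
probability $o(1)$.

For (T1), fix $U$ and $W$, and put $z=\delta/54$. An $\alpha$-true literal gets
weight $z$ on $U$ and $0$ elsewhere. An $\alpha$-false literal gets weight $z$ on
$W$ and $1$ elsewhere. Then
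\[
  \Sigma=N-|W|+z|W|+z|U|\le N-(1+\delta)\nu .
\]
A clause of the stated kind has weight at least $z^{3j_2}\ge K^{-\delta}$. By
\eqref{eq:weight}, the expected number in $F$ is at most $2\Delta N/K$. By
\eqref{eq:tail}, the number reaches $50\nu\ln K$ with probability at most
$2^{-50\nu\ln K}\le K^{-34\nu}$. The number of pairs $(U,W)$ is at most
$(2eN/(27\nu))^{27\nu}\le K^{27\nu}$. A union bound, with one more clause allowed
for the perturbation, proves (T1).

For (T2), fix $Q$. Give weight $K^{\beta/2}$ to both literals of each variable in
$Q$. Outside $Q$, give weight $0$ to the $\alpha$-true literals and $1$ to the
others. Then $\Sigma\le N+8N/K$, and a clause of the stated kind has weight at
least $K^{\beta t/2}\ge K^{40}$. The expected number in $F$ is at most
$2e^8\Delta NK^{-40}$. Since $N/r\le K^2$, the number reaches $r/4$ with
probability at most
\[
  \bigl(8e^9\Delta K^{-38}\bigr)^{r/4}\le K^{-9r}.
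\]
There are at most $(eN/(4r))^{4r}\le K^{8r}$ sets $Q$. As $r\to\infty$ and
$r/4+1\le r/2$, this proves (T2).
\end{proof}

\subsection{From Short Clauses to the Exact Saving}

The first two estimates allow many more than $r$ short clauses, so they do not
exclude a break by themselves. Regularity supplies the missing factor. When a
clause becomes short, the target values of its remaining variables have not yet
been seen. These values are unlikely to be almost all false.

\begin{proof}[Proof of Theorem~\ref{thm:regular}(b)]
Fix $F$ satisfying the conclusions of Lemmas~\ref{lem:small}, \ref{lem:early}
and~\ref{lem:typical}. Fix a regular refutation of a perturbation $G$. The only
remaining randomness is a uniform target $\alpha$.

\paragraph{The walk.}
Let $C_i$ be the clause reached after $i$ steps, and let $\pi_i$ consist of all
values chosen so far. Thus $C_0$ and $\pi_0$ are empty. A variable is
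\emph{forgotten} at time $i$ if it lies in $\dom\pi_i$ but does not occur in $C_i$.
By regularity and \eqref{eq:walk}, each pivot is previously unassigned, and a
forgotten variable stays forgotten.

Let $G_{i+1}$ consist of the clauses of $G$ with no variable forgotten at time $i$.
Then $G=G_1\supseteq G_2\supseteq\cdots$. Answer the pivots by the greedy rule with
these formulas and the parameter $r$. This is allowed because
$\mu(G,\varnothing)>N/4\ge r$. Stop when the rule breaks, or when the current
clause omits at most $(1+3\delta)\nu$ variables.

One of these events must occur. Indeed, without a break we have
$\mu(G_{i+1},\pi_i)>r$. If $C_i$ were an input clause, it would belong to $G_{i+1}$
and be falsified by $\pi_i$. We will show that a break has probability at most
$1/4$.

\paragraph{Crossings.}
Call a clause \emph{live} at time $i$ if it belongs to $G_{i+1}$ and is not
satisfied by $\pi_i$. A live clause was live at all earlier times. It
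\emph{crosses $j$} at step $i$ if it is live at time $i$ and its number of
unassigned variables falls to $j$ in that step.

Let $\tau$ be the first time at which the current clause omits at most $24\nu$
variables, with $\tau=\infty$ if there is none. An \emph{early crossing} is a
crossing of $j_1$ at a step $i\le\tau$. A \emph{late crossing} is a crossing of
$j_2$ at a step $i>\tau$, by a clause that then has fewer than $t$ flipped
variables.

\paragraph{Counting early crossings.}
Cut the steps up to $\tau$ into at most $K$ blocks, each of length at most $\nu$.
Consider a block starting at a clause $C$. Let $V$ be the set of variables omitted
by $C$, and let $Y\subseteq V$ be the set of pivots of the block. Then $|V|>24\nu$.

Throughout the block, each variable of $V\setminus Y$ is forgotten or unassigned. A
live clause contains no forgotten variable. So a clause crossing $j_1$ in the block
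has at most $j_1$ variables in $V\setminus Y$, and it is not satisfied by $\rho_C$.
By Lemma~\ref{lem:early}, there are at most $6NK$ early crossings in all.

\paragraph{Counting late crossings.}
Suppose that $\alpha$ satisfies (T1) and $\tau<\infty$. Let $V^*$ be the set of
variables omitted by $C_\tau$. It contains every variable unassigned at time
$\tau$, so at most $24\nu$ steps remain. Cut them into at most $25/\delta$ blocks,
each of length at most $\delta\nu$.

At the start of a block the walk has not stopped, so the current clause omits more
than $(1+3\delta)\nu$ variables. Among these choose a set $W$ of
$\lceil(1+2\delta)\nu\rceil$ variables that are not pivots of the block. Let $U$ be
the union of $V^*$, $W$ and the set of all flipped variables. Then
\[
  |U|\le24\nu+2\nu+r+1\le27\nu .
\]
Consider a clause making a late crossing in this block. As above, it has at most
$j_2$ variables in $W$. Each of its $\alpha$-true literals is on a variable that is
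unassigned or flipped. These literals therefore lie on $U$ and number at most
$j_2+t\le2j_2$. By (T1), the total number of late crossings is at most
\[
  B=\Bigl\lfloor\frac{25}\delta\cdot51\nu\ln K\Bigr\rfloor .
\]

\paragraph{Most crossings are harmless.}
Call a crossing of $j$ \emph{harmful} if fewer than $t$ of the clause's $j$
unassigned literals are $\alpha$-true. Order the late crossings by time, breaking
ties by clause index. Let $Z$ count the harmful crossings among all early crossings
and the first $B$ late crossings. This defines $Z$ for every $\alpha$, whether or
not (T1) holds.

The first $i$ steps of the walk depend only on the values of $\alpha$ at the first
$i$ pivots. These values determine which crossings occur at step $i$, and which of
them are early or among the first $B$ late ones. Conditional on these values,
$\alpha$ is uniform on the unassigned variables. Each such crossing of $j$ is
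therefore harmful with conditional probability at most $(j+1)^t2^{-j}$. Hence
\begin{align*}
  \mathbb E[Z]
  &\le6NK\,(j_1+1)^t2^{-j_1}+B\,(j_2+1)^t2^{-j_2}\\
  &\le N\bigl(K^{-3}+K^{-1-\beta\ln2}\bigr)(\ln K)^{O_\eta(1)}
  \ \le\ r/16 .
\end{align*}
The last inequality holds for $K\ge K_0$, because $\ln2>1/2$ and $\beta<1$. Thus
$\Prb[Z>r/2]\le1/8$.

\paragraph{A break needs many harmful crossings.}
Suppose that $\alpha$ satisfies (T1) and (T2), and that the rule breaks. Take
$\mathcal S$ and $Q$ from Lemma~\ref{lem:break}. Each $D\in\mathcal S$ is live at
some time when all its unassigned variables lie in $Q$. Its $\alpha$-true literals
are then on unassigned or flipped variables, so they all lie on $Q$. By (T2), more
than $r/2$ clauses of $\mathcal S$ have fewer than $t$ variables in $Q$.

Let $D$ be one of these. It has fewer than $t$ $\alpha$-true literals and fewer
than $t$ flipped variables. While it is live, its number of unassigned variables
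falls from $K$ to below $t$, one at a time. So it crosses $j_1$ and later crosses
$j_2$. If the first of these crossings is not early, then the second is late. In
either case $D$ makes a harmful early or late crossing. By (T1) there are at most
$B$ late crossings, so this crossing is counted by $Z$. Hence $Z>r/2$.

It follows that the rule breaks with probability at most $1/8+1/8=1/4$.

\paragraph{Counting clauses.}
For at least $\frac34\,2^N$ targets, the walk ends without a break. Its last clause
$C$ omits at most $(1+3\delta)\nu$ variables, and $\rho_C$ differs from $\alpha$ in
at most $r$ places. A fixed clause arises in this way from at most
\[
  2^{(1+3\delta)\nu}(eN/r)^r\le2^{(1+3\delta)\nu}K^{3r}
  \le\tfrac34\,2^{(1+4\delta)\nu}
\]
targets, since $r\ln K\le\nu K^{-\beta/2}$. The refutation therefore has at least
$2^{N-(1+4\delta)\nu}=2^{N-(1+\eta)\nu}$ clauses.
\end{proof}

\section{From Random Formulas to Self-Referential Instances}

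Fix $c>1$ and $\lambda>0$. The ensemble of~\cite{fang2026} has
\[
  K=\lceil c\log_2N\rceil,\qquad
  M=\Bigl\lfloor\frac{N\ln2-\ln\lambda}{-\ln(1-2^{-K})}\Bigr\rfloor
   =(\ln2+o(1))N2^K .
\]
A clause of a uniquely satisfiable formula is \emph{redundant} if deleting it
creates no new solution. Replacing it by the clause on the same variables that the
unique solution falsifies gives an unsatisfiable \emph{companion}. We use one result
from~\cite[Section~4]{fang2026}: with probability tending to
$\lambda e^{-\lambda}$, the formula $F$ is uniquely satisfiable and has a redundant
clause. Call this event $\mathcal U$.

\begin{corollary}[companions require exhaustive search]\label{cor:srk}
Fix $c>1$, $\lambda>0$ and a depth bound $D(N)=o(N\log N)$. Conditional on
$\mathcal U$, with high probability all companions of $F$ satisfy the following.
\begin{enumerate}[label=(\alph*)]
\item The smallest regular refutation and the smallest tree-like refutation both
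have size
\[
  2^{\,N-(1+o(1))\frac{N\ln\ln N}{c\log_2N}} .
\]
\item Every resolution refutation of depth at most $D(N)$ has size at least
$2^{N-o(N)}$.
\item Every resolution refutation has width $N-o(N)$ and size at least
$(3/2-o(1))^N$.
\end{enumerate}
\end{corollary}

\begin{proof}
The parameters satisfy \eqref{eq:range} and $M\ge N2^K/\Delta$ with $\Delta=2$, and
$K\to\infty$. Every companion is a perturbation of $F$. Since $\Prb[\mathcal U]$ is
bounded away from zero, conditioning on $\mathcal U$ preserves statements that hold
with high probability.

Part (a) follows from Theorem~\ref{thm:regular}, since $\eta$ is arbitrary and
$\ln K=\ln\ln N+O(1)$. Part (b) follows from Corollary~\ref{cor:depth}. Part (c)
follows from Theorems~\ref{thm:depth}(a) and~\ref{thm:general} with
$\varepsilon=(25/K)^{1/3}$.
\end{proof}

Suppose that each run of an algorithm on an unsatisfiable input yields a regular
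refutation, or a resolution refutation of depth $o(N\log N)$, whose size is at most
a polynomial in $N$ times the running time. By Corollary~\ref{cor:srk}, the algorithm
needs time $2^{N-o(N)}$ on every companion of a typical formula. This proves
\SRKESH{} for such algorithms, on typical instances as well as in the worst case.
The branching rule may read the whole formula and use unlimited computation free of
charge.

\section{Discussion}

\subsection{Designed Formulas vs. Random Formulas}

Table~\ref{tab:compare} lists lower bounds in which the saving tends to zero with
the clause width.

\begin{table}[h]
\centering
\caption{Bounds on the saving over exhaustive search}
\label{tab:compare}
\small
\begin{tabularx}{\linewidth}{@{}lXll@{}}
\toprule
\textbf{Source} & \textbf{Refutations} & \textbf{Formulas} & \textbf{Saving}\\
\midrule
\cite{pudlak2000dll} & tree-like & designed & $O(K^{-1/8})$\\
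\cite{bonacina2016} & tree-like & designed & $\widetilde O(K^{-1/3})$\\
\cite{beck2013} & regular & designed & $\widetilde O(K^{-1/4})$\\
\cite{bonacina2017} & nearly regular & designed & $\widetilde O(K^{-1/4})$\\
\cite{efremenko2025} & depth $N$, also over parities & designed & $o_K(1)$\\
\addlinespace
Theorem~\ref{thm:regular} & tree-like or regular & random & $(1+o_K(1))\ln K/K$\\
Theorem~\ref{thm:depth} & depth $o(KN)$, or nearly regular & random & $o_K(1)$\\
\bottomrule
\end{tabularx}
\end{table}

The bounds in~\cite{fang2026} use only the unsigned incidence graph, and they hold for
every unsatisfiable signing of it. Our estimates use the randomness of the signs as
well. This is the source of the factor $2^{-K}$ in \eqref{eq:weight}, which cancels
the factor $2^K$ in the number of clauses.

\subsection{Scope of the Lower Bounds}

We have not proved a $2^{N-o(N)}$ bound for unrestricted resolution. Solvers that
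learn clauses can produce irregular refutations of large depth, and for those
refutations we obtain only the base $3/2$. Theorem~\ref{thm:limit} does not give short
refutations at depth $KN$. It shows that a proof of the full exponent at that depth
would have to count clauses of intermediate width.

The results also say nothing about algorithms whose reasoning lies outside
resolution. For example, Vyas and Williams~\cite{vyas2021} find solutions of random
$K$-SAT with saving $\Omega(\log K/K)$, and Lincoln and Yedidia~\cite{lincoln2020}
reach $\Omega(\log^2K/K)$. These randomized algorithms do not certify
unsatisfiability. Theorem~\ref{thm:regular} shows that regular refutations cannot
match the second saving.

\section{Conclusion}

For random $K$-SAT of large width with $\Theta(N2^K)$ clauses, regular resolution
saves asymptotically the fraction $\ln K/K$ of the exponent, exactly as fixed-order
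backtracking does. Repeated use of variables gives no constant saving while the depth
is $o(KN)$. Both statements apply to the self-referential companions
of~\cite{fang2026}, and they establish the exhaustive-search hypothesis in these
models. The main remaining question is whether random formulas require size
$2^{(1-o_K(1))N}$ at every depth.

\end{document}
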